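# A SHORT PROOF OF THE NO GAP SECOND ORDER OPTIMALITY THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $f(x)$ subject to $G(x)\in K$, where $x$ is finite dimensional, $f$ and $G$ are twice continuously differentiable, and $K$ is a closed convex subset of a Banach space. Bonnans, Cominetti, and Shapiro characterized second order growth by a condition on the Hessian of the Lagrangian. They assumed Robinson's constraint qualification and, along critical directions, outer second order regularity of $K$ and convexity of its outer second order tangent sets. We give a short self-contained proof of their theorem. It uses no stability theorem, no calculus of tangent sets, and no duality theorem, and it also yields the best growth constant. A direct proof that the positive semidefinite cone is second order regular is included.

**Key words.** second order optimality conditions, exact penalty, tangent sets, second order regularity, semidefinite programming

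**AMS subject classifications.** 49K27, 90C30, 90C22

## 1. Introduction

This paper is concerned with the problem

$$
\text{(P)}\qquad \operatorname*{Min}_{x\in X} f(x)\quad\text{subject to}\quad G(x)\in K. \tag{1.1}
$$

Here $X$ is a finite dimensional normed space and $K$ is a closed convex set in a Banach space $Y$. Both $f:X\to\mathbb R$ and $G:X\to Y$ are of class $C^2$, and $\Phi:=G^{-1}(K)$ is the feasible set. Nonlinear, semi-infinite, and semidefinite programs all have this form.

When $K$ is not polyhedral, its curvature enters the second order conditions. Kawasaki [12] and Cominetti [4] expressed this contribution through the support function of a second order tangent set. Bonnans, Cominetti, and Shapiro [1] then introduced second order regularity and proved that, under this property and Robinson's constraint qualification, the necessary and the sufficient condition differ only in the strictness of an inequality [1, Theorem 4.1]. They also showed that the positive semidefinite cone has the property [1, Corollary 4.6].

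Most of the work in their theorem lies in the necessary condition. Its proof in [1], and in the monograph [2], rests on four results:

- the Robinson–Ursescu stability theorem [16, 18];
- a chain rule for the second order tangent sets of $\Phi$;
- a description of the recession directions of such sets;
- a duality theorem, applied to an auxiliary convex program whose constraint qualification must be verified in turn.

Later treatments [8, 15] weaken the hypotheses when $Y$ is finite dimensional. They start from metric subregularity, so a regularity theorem is still needed to reach them from Robinson's condition, and they too pass through a chain rule. Elementary accounts exist for semidefinite programs, but Jarre's [11] assumes strict complementarity and Mehlitz's [14] concerns sufficiency.

Our purpose is to prove the full theorem without any of these four results. We never construct a feasible curve. A single correction step shows that some minimizer of a distance penalty function is feasible, so that the penalty is exact. The penalty function can then be evaluated along arbitrary parabolas, feasible or not. The resulting inequality says that a convex set misses an open cone, and the separating functional is the required multiplier. Besides calculus and compactness, the proof uses only Baire's theorem and the Hahn–Banach theorem.

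The individual devices are classical. Deriving second order conditions from an exact penalty goes back at least to Ioffe [9]; see also Burke [3] and [2, Chapter 3]. Minimizing penalized functions over a ball is McShane's method [13]. Exactness under a uniform descent hypothesis is studied in [5], and the compactness scheme of our Lemma 3.1 also appears in [10, Theorem 2.1]. The use of Baire's theorem and of a linearized correction comes from the proofs of the stability theorem, but here the correction need not be iterated. What we contribute is the short route to the necessary condition in Lemma 3.1 and Theorem 3.2. The sufficiency argument is that of [1] in condensed form, and the semidefinite case is the known Schur complement reduction (cf. [7, 19] and the cone reduction in [2]).

Section 2 collects definitions and two elementary facts. Section 3 proves the necessary and the sufficient condition, which contain Theorems 3.1 and 3.2 of [1]. Section 4 deduces the no gap theorem and treats semidefinite programming. We do not revisit the results of [1] on semi-infinite programs, composite problems, or nonisolated minima.

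We write $B_X$ and $B_Y$ for the closed unit balls, $Y^*$ for the dual of $Y$, and $\sigma(\lambda,T):=\sup_{z\in T}\langle\lambda,z\rangle$. The conventions $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$ are in force. In particular, $\operatorname{dist}(y,\emptyset)=+\infty$.

## 2. Tangent sets

The tangent and normal cones to $K$ at $y\in K$ are

$$
T_K(y):=\operatorname{cl}\{\tau(k-y):\tau\ge0,\ k\in K\},\qquad
N_K(y):=\{\lambda\in Y^*:\langle\lambda,k-y\rangle\le0\ \text{ for all }k\in K\}.
$$

For $d\in T_K(y)$, the *inner* and *outer* second order tangent sets are

$$
\begin{aligned}
T_K^2(y,d)&:=\{z:\operatorname{dist}(y+td+\tfrac12t^2z,K)=o(t^2)\text{ as }t\downarrow0\},\\
O_K^2(y,d)&:=\{z:\operatorname{dist}(y+t_nd+\tfrac12t_n^2z,K)=o(t_n^2)\text{ for some }t_n\downarrow0\}.
\end{aligned}
$$

The inner set is closed and convex, as a lower limit of convex sets, and it is contained in the outer one.

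**DEFINITION 1** ([1]). *Let $M:X\to Y$ be linear. A closed set $\mathcal A\subset Y$ is an upper second order approximation set for $K$ at $y$, in the direction $d$ and with respect to $M$, if $\operatorname{dist}(r_n,\mathcal A)\to0$ whenever*

$$
y+t_nd+\tfrac12t_n^2r_n\in K,\qquad t_n\downarrow0,\qquad r_n=Mw_n+a_n,
$$

*with $t_nw_n\to0$ and $\{a_n\}$ convergent.*

We need two facts about convex sets. First, if $0\in K$, then

$$
\operatorname{dist}(y+sk,K)\le s\|y\|\qquad\text{for all }y,k\in K,\ s\in[0,1], \tag{2.1}
$$

because $(1-s)y+sk\in K$.

Second, a closed convex absorbing set $V\subset Y$ is a neighborhood of $0$. Indeed, the integer multiples of $V\cap(-V)$ cover $Y$. By Baire's theorem this symmetric convex set has an interior point, and hence it has $0$ as an interior point.

## 3. Second order optimality conditions

Fix $x_0\in\Phi$ and put $M:=DG(x_0)$. Robinson's constraint qualification reads

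$$
0\in\operatorname{int}\{G(x_0)+MX-K\}. \tag{3.1}
$$

Let $L^*(x,\alpha,\lambda):=\alpha f(x)+\langle\lambda,G(x)\rangle$ and $L(x,\lambda):=L^*(x,1,\lambda)$. The set $\Lambda^*(x_0)$ of generalized multipliers consists of the pairs $(\alpha,\lambda)\ne(0,0)$ with

$$
D_xL^*(x_0,\alpha,\lambda)=0,\qquad \alpha\ge0,\qquad \lambda\in N_K(G(x_0)).
$$

The set of Lagrange multipliers is $\Lambda(x_0):=\{\lambda:(1,\lambda)\in\Lambda^*(x_0)\}$. The critical cone is

$$
C(x_0):=\{h\in X: Mh\in T_K(G(x_0)),\ Df(x_0)h\le0\}.
$$

For $h\in C(x_0)$ we abbreviate $O(h):=O_K^2(G(x_0),Mh)$. An *approximation set for $h$* will mean a set as in Definition 1 with $y=G(x_0)$, $d=Mh$, and this $M$.

Both optimality conditions will be stated as estimates of the *growth modulus*

$$
\kappa:=\liminf_{x\to x_0,\ x\in\Phi\setminus\{x_0\}}\frac{f(x)-f(x_0)}{\frac12\|x-x_0\|^2}\in[-\infty,+\infty].
$$

A local minimizer has $\kappa\ge0$. The *second order growth condition* requires that $f(x)\ge f(x_0)+c\|x-x_0\|^2$ for some $c>0$ and all feasible $x$ near $x_0$. It is equivalent to $\kappa>0$.

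In the lemma and proofs of this section we translate the data so that

$$
x_0=0,\qquad f(0)=0,\qquad G(0)=0\in K,
$$

and we write $p(x):=\operatorname{dist}(G(x),K)$.

**LEMMA 3.1.** *Assume (3.1). Let $g$ be Lipschitz continuous on a closed ball $B$ centered at $0$, with $g(0)=0$ and $g(x)>0$ for all nonzero $x\in\Phi\cap B$. Then there is $\rho>0$ such that $g+\rho p\ge0$ on $B$.*

*Proof.* The set $MB_X-K$ is convex, and it is closed because $MB_X$ is compact. It is also absorbing. Indeed, by (3.1) every $y\in Y$ has a positive multiple of the form $Mu-k$ with $k\in K$, and division by $\max\{1,\|u\|\}$ brings $u$ into $B_X$ while keeping $k$ in $K$. Hence

$$
\delta B_Y\subset MB_X-K\qquad\text{for some }\delta>0. \tag{3.2}
$$

For $n=1,2,\dots$ let $x_n$ minimize $g+np$ over $B$. If some $x_n$ is feasible, the minimum equals $g(x_n)\ge0$, and we take $\rho=n$. Suppose instead that $p(x_n)>0$ for every $n$. Since $g(x_n)+np(x_n)\le0$, each cluster point of $\{x_n\}$ is feasible and satisfies $g\le0$. Thus $x_n\to0$.

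Put $s_n:=2p(x_n)/\delta$ and choose $y_n\in K$ with $\|y_n-G(x_n)\|\le\delta s_n$. Then $s_n\to0$ and $y_n\to0$. By (3.2),

$$
y_n-G(x_n)=s_n(Mu_n-k_n)\qquad\text{with }u_n\in B_X,\ k_n\in K.
$$

As $DG$ is continuous at $0$,

$$
G(x_n+s_nu_n)=G(x_n)+s_nMu_n+o(s_n)=y_n+s_nk_n+o(s_n),
$$

so $p(x_n+s_nu_n)=o(s_n)$ by (2.1). For large $n$ the point $x_n+s_nu_n$ lies in $B$. If $\ell>0$ is a Lipschitz constant of $g$, the minimality of $x_n$ gives

$$
np(x_n)\le\ell s_n+np(x_n+s_nu_n).
$$

Dividing by $ns_n$, we get $\delta/2\le\ell/n+o(1)$, which is impossible. □

**THEOREM 3.2** (necessary condition). *Assume (3.1), and let $\gamma<\kappa$ be real. For every $h\in C(x_0)$ and every convex set $\mathcal T\subset O(h)$ there is $\lambda\in\Lambda(x_0)$ such that*

$$
D^2_{xx}L(x_0,\lambda)(h,h)-\sigma(\lambda,\mathcal T)\ge\gamma\|h\|^2. \tag{3.3}
$$

*In particular, if $x_0$ is a local minimizer, then $\Lambda(x_0)\neq\emptyset$ and the supremum of the left-hand side over $\Lambda(x_0)$ is nonnegative.*

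*Proof.* Suppose first that $\mathcal T\ne\emptyset$. Since $\gamma<\kappa$, Lemma 3.1 applies on a small ball to $g(x):=f(x)-\frac12\gamma\|x\|^2$. Let $\rho$ be the constant it provides, and set

$$
q:=D^2f(0)(h,h)-\gamma\|h\|^2,\qquad Q:=D^2G(0)(h,h).
$$

Take any $w\in X$, $z\in\mathcal T$, $k\in K$, and $\tau\ge0$. As $z\in O(h)$, there are $t_n\downarrow0$ and points $y_n=t_nMh+\frac12t_n^2z+o(t_n^2)$ in $K$. At $x_n:=t_nh+\frac12t_n^2w$, Taylor's formula and $Df(0)h\le0$ give

$$
\begin{aligned}
g(x_n)&\le\tfrac12t_n^2\,(Df(0)w+q)+o(t_n^2),\\
G(x_n)&=\big(y_n+\tfrac12t_n^2\tau k\big)+\tfrac12t_n^2\,(Mw+Q-z-\tau k)+o(t_n^2).
\end{aligned}
$$

By (2.1), the point $y_n+\frac12t_n^2\tau k$ is within $o(t_n^2)$ of $K$. Dividing $g(x_n)+\rho p(x_n)\ge0$ by $\frac12t_n^2$ and letting $n\to\infty$, we obtain

$$
Df(0)w+q+\rho\,\|Mw+Q-z-\tau k\|\ge0. \tag{3.4}
$$

As $w,z,k,\tau$ vary, the pairs $(Mw+Q-z-\tau k,\ -Df(0)w-q)$ fill a nonempty convex set $E\subset Y\times\mathbb R$. By (3.4), $E$ misses the open convex cone $U:=\{(y,a):a>\rho\|y\|\}$. The Hahn–Banach theorem therefore provides a continuous functional $(y,a)\mapsto\beta a-\langle\lambda,y\rangle$ that is positive on $U$ and nonpositive on $E$. Since $(0,1)\in U$, we may take $\beta=1$. Thus, for all $w,z,k,\tau$ as above,

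$$
Df(0)w+q+\langle\lambda,\,Mw+Q-z-\tau k\rangle\ge0. \tag{3.5}
$$

Since $w$ is arbitrary, $D_xL(0,\lambda)=0$. Letting $\tau\to\infty$ shows that $\langle\lambda,k\rangle\le0$ for all $k\in K$. Hence $\lambda\in\Lambda(x_0)$. Taking $w=0$ and $\tau=0$ in (3.5), and then the infimum over $z\in\mathcal T$, gives (3.3).

The case $h=0$, $\mathcal T=\{0\}$ shows that $\Lambda(x_0)\ne\emptyset$. This settles the case $\mathcal T=\emptyset$, in which any multiplier satisfies (3.3). For the last assertion, let $\gamma\uparrow0$. □

The estimate in the opposite direction needs no constraint qualification.

**THEOREM 3.3** (sufficient condition). *Let $\gamma\ge\kappa$ be real. There is a unit vector $h\in C(x_0)$ such that, for every $(\alpha,\lambda)\in\Lambda^*(x_0)$ and every approximation set $\mathcal A$ for $h$,*

$$
D^2_{xx}L^*(x_0,\alpha,\lambda)(h,h)-\sigma(\lambda,\mathcal A)\le\alpha\gamma. \tag{3.6}
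$$

*In particular, the second order growth condition holds if, for each nonzero $h\in C(x_0)$, the left-hand side is positive for some such $(\alpha,\lambda)$ and $\mathcal A$.*

*Proof.* Since $\kappa\le\gamma$ and the unit sphere of $X$ is compact, there are feasible points $x_n=t_nh_n$ with

$$
t_n\downarrow0,\qquad \|h_n\|=1,\qquad h_n\to h,\qquad f(x_n)\le\tfrac12\gamma t_n^2+o(t_n^2).
$$

Then $Mh=\lim G(x_n)/t_n\in T_K(0)$ and $Df(0)h=\lim f(x_n)/t_n\le0$, so $h\in C(x_0)$.

By Taylor's formula, $G(x_n)=t_nMh+\frac12t_n^2r_n$, where

$$
r_n=Mw_n+a_n,\qquad w_n:=2(h_n-h)/t_n,\qquad a_n\to D^2G(0)(h,h).
$$

As $t_nw_n\to0$, Definition 1 gives $\operatorname{dist}(r_n,\mathcal A)\to0$. Hence $\langle\lambda,r_n\rangle\le\sigma(\lambda,\mathcal A)+o(1)$. Using $D_xL^*(0,\alpha,\lambda)=0$ and $\langle\lambda,Mh\rangle\le0$, we find

$$
D^2_{xx}L^*(0,\alpha,\lambda)(h,h)+o(1)
=\frac{\alpha f(x_n)+\langle\lambda,G(x_n)\rangle}{\frac12t_n^2}
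\le\alpha\gamma+\sigma(\lambda,\mathcal A)+o(1).
$$

This proves (3.6). If second order growth fails, then $\kappa\le0$, and (3.6) with $\gamma=0$ gives the last assertion. □

*Remark.* It is observed in [1] that the necessary condition does not require $\dim X<\infty$. Theorem 3.2 also holds when $X$ is a Banach space. Its proof needs $g+\rho p\ge0$ only near $0$, and this follows from two changes in the proof of Lemma 3.1.

(i) Replace $MB_X-K$ by its closure in (3.2). This adds a harmless term $o(s_n)$ to the expression for $y_n-G(x_n)$.

(ii) Put $F_n:=g+np$. If the inequality fails near $0$ for every $\rho$, there are $v_n\to0$ with $F_n(v_n)<0$. Ekeland's principle [6] gives $x_n\in B$ that minimizes $F_n+2\ell\|\cdot-x_n\|$ over $B$ and satisfies $F_n(x_n)+2\ell\|x_n-v_n\|\le F_n(v_n)<0$. Thus $x_n$ is infeasible. Since $F_n(x_n)\ge-\ell\|x_n\|$, we also have $\|x_n-v_n\|\le\|v_n\|$, so $x_n\to0$. The argument then ends as before, with $3\ell$ in place of $\ell$.

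## 4. Second order regularity

The two estimates meet when the same set can serve as $\mathcal T$ and as $\mathcal A$.

**DEFINITION 2** ([1]). *The set $K$ is outer second order regular at $y$, in the direction $d$ and with respect to $M$, if $O_K^2(y,d)$ is an upper second order approximation set for these data. It is second order regular at $y$ if this holds for all $d\in T_K(y)$ and all $X$ and $M$, and moreover $O_K^2(y,d)=T_K^2(y,d)$ for all such $d$.*

**THEOREM 4.1.** *Let $x_0\in\Phi$ satisfy (3.1). Suppose that, for every nonzero $h\in C(x_0)$, the set $O(h)$ is convex and $K$ is outer second order regular at $G(x_0)$ in the direction $Mh$ with respect to $M$. Define*

$$
\psi(h):=\sup_{\lambda\in\Lambda(x_0)}\big\{D^2_{xx}L(x_0,\lambda)(h,h)-\sigma(\lambda,O(h))\big\}.
$$

*Then the second order growth condition holds at $x_0$ if and only if $\psi(h)>0$ for all $h\in C(x_0)\setminus\{0\}$. Moreover,*

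$$
\kappa=\inf\{\psi(h):h\in C(x_0),\ \|h\|=1\}. \tag{4.1}
$$

*Proof.* Theorem 3.2 with $\mathcal T=O(h)$ shows that $\psi(h)\ge\kappa\|h\|^2$ for every nonzero $h\in C(x_0)$. Theorem 3.3 with $\mathcal A=O(h)$ and $\alpha=1$ shows that, for every real $\gamma\ge\kappa$, some unit vector $h\in C(x_0)$ has $\psi(h)\le\gamma$. Together these give (4.1). If $\kappa>0$, the first statement makes $\psi$ positive on $C(x_0)\setminus\{0\}$. If $\kappa\le0$, the second one with $\gamma=0$ shows that it is not. □

The equivalence is [1, Theorem 4.1], except that we did not have to assume $\Lambda(x_0)\ne\emptyset$. For finite dimensional $Y$, formulas of the type (4.1) also follow from the calculus of second subderivatives; see [15, 19].

### 4.1. Semidefinite programming

Let $Y=\mathcal S^m$ be the space of symmetric $m\times m$ matrices with the trace inner product, and let $K=\mathcal S^m_+$ be the positive semidefinite cone. In [1] the regularity of $K$ is derived from a theorem on semi-infinite constraints over manifolds. We verify it directly.

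Fix $Z\in K$ and $H\in T_K(Z)$. Choose an orthonormal basis in which $Z=\operatorname{diag}(A,0)$ with $A\succ0$, and partition all matrices accordingly; either block may be void. The definition of $T_K(Z)$ gives $H_{22}\succeq0$. Set

$$
S:=2H_{21}A^{-1}H_{12},\qquad
\mathcal C:=\operatorname{cl}\{\tau(P-H_{22}):\tau\ge0,\ P\succeq0\},\qquad
W:=\{R\in\mathcal S^m:R_{22}\in S+\mathcal C\}.
$$

**THEOREM 4.2.** *We have $T_K^2(Z,H)=O_K^2(Z,H)=W$, and $W$ is an upper second order approximation set with respect to every $M$. Hence $\mathcal S^m_+$ is second order regular at each of its points.*

*Proof.* For $t>0$ and $R\in\mathcal S^m$ put $N:=H+\frac12tR$. When $t$ and $tR$ are small, $A+tN_{11}\succ0$, and we may define

$$
S(t,R):=2N_{21}(A+tN_{11})^{-1}N_{12}.
$$

This matrix does not depend on $R_{22}$, and it tends to $S$ as $t\to0$ and $tR\to0$. Taking the Schur complement in $Z+tN$ and dividing by $t$ gives

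$$
Z+tH+\tfrac12t^2R\succeq0\iff H_{22}+\tfrac12t\,\big(R_{22}-S(t,R)\big)\succeq0. \tag{4.2}
$$

Suppose that $Z+t_nH+\frac12t_n^2R_n\succeq0$ with $t_n\downarrow0$ and $t_nR_n\to0$. This covers every sequence in Definition 1. By (4.2), $(R_n)_{22}-S(t_n,R_n)\in\mathcal C$ for large $n$, so

$$
\operatorname{dist}(R_n,W)\le\|S(t_n,R_n)-S\|\to0.
$$

Thus $W$ is an upper second order approximation set. Taking $\{R_n\}$ convergent shows that $O_K^2(Z,H)\subset W$.

Conversely, let $R_{22}=S+\tau(P-H_{22})$ with $\tau\ge0$ and $P\succeq0$. Obtain $R(t)$ from $R$ by adding $S(t,R)-S$ to this block. Then $R(t)\to R$ as $t\downarrow0$, and the right-hand side of (4.2) for $R(t)$ reads

$$
(1-\tfrac12t\tau)H_{22}+\tfrac12t\tau P\succeq0.
$$

This holds for small $t$, so $R\in T_K^2(Z,H)$. Such matrices $R$ are dense in $W$, and $T_K^2(Z,H)$ is closed. Therefore $W\subset T_K^2(Z,H)\subset O_K^2(Z,H)$. □

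We recover the no gap condition for semidefinite programs, with the curvature term of Shapiro [17].

**COROLLARY 4.3.** *Let $K=\mathcal S^m_+$, and let $x_0\in\Phi$ satisfy (3.1). Write $Z^\dagger$ for the Moore–Penrose inverse of $Z:=G(x_0)$. The second order growth condition holds at $x_0$ if and only if, for every nonzero $h\in C(x_0)$, some $\lambda\in\Lambda(x_0)$ satisfies*

$$
D^2_{xx}L(x_0,\lambda)(h,h)-2\langle\lambda,(Mh)Z^\dagger(Mh)\rangle>0.
$$

*Proof.* By Theorem 4.2, Theorem 4.1 applies with $O(h)=W$ for $H:=Mh$. Let $\lambda\in\Lambda(x_0)$. Then $\lambda\preceq0$ and $\langle\lambda,Z\rangle=0$, so only the block $\lambda_{22}$ can be nonzero. Also $0\ge\langle\lambda,H\rangle=-Df(x_0)h\ge0$, so $\langle\lambda_{22},H_{22}\rangle=0$. Hence $\lambda_{22}$ is nonpositive on the cone $\mathcal C$, and

$$
\sigma(\lambda,W)=\langle\lambda_{22},S\rangle=2\langle\lambda,HZ^\dagger H\rangle.\qquad\square
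$$
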